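# Proximal Alternating Minimization Converges to Second-Order Solutions with Arbitrarily Small Weights: A Sharp Decay Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhu and Tang proved that randomly initialized proximal alternating minimization converges to second-order stationary points when the proximal weight exceeds a global bound on the diagonal blocks of the Hessian. We remove both the global bound and the threshold on the weight. Every positive weight works, for any number of blocks, even when the subproblems are nonconvex and their solutions are selected adversarially. For analytic objectives the weights may also tend to zero, and the limit is then both second-order stationary and globally optimal in each block. We determine exactly which monotone schedules $(\beta_k)$ give second-order convergence for all analytic objectives: those with $\sum_k1/\beta_k=\infty$ and $k^a\beta_k\to\infty$ for every $a>0$. For any weights of order $O(k^{-a})$, we construct a polynomial on which the iterates from an open set of starting points stay bounded and accumulate only at strict saddles.

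## 1. Introduction

We study the problem

$$\underset{z=(z^1,\dots,z^p)\in\mathbb R^d}{\text{minimize}}\ f(z),\tag{1}$$

where $f$ is smooth and possibly nonconvex, and the variables are divided into $p$ blocks. Proximal alternating minimization updates the blocks in turn and penalizes the movement of each.

> **Algorithm 1** Proximal Alternating Minimization
>
> 1. **Input:** weights $\beta_{k,i}>0$ for $k\ge0$ and $1\le i\le p$, fixed in advance.
> 2. **Initialization:** $z_0$.
> 3. **For** $k=0,1,\dots$, put $z_{k,0}=z_k$. For $i=1,\dots,p$, choose
> $$z_{k,i}\in\arg\min\Big\{f(z)+\frac{\beta_{k,i}}2\|z^i-z_k^i\|^2:\ z^l=z_{k,i-1}^l\text{ for all }l\ne i\Big\}.\tag{2}$$
> Then put $z_{k+1}=z_{k,p}$.

We call any sequence produced in this way an *exact run*. Zero weights would give standard alternating minimization.

For two blocks and objectives with the Kurdyka–Łojasiewicz (KL) property, Attouch et al. (2010) showed that bounded exact runs converge to stationary points. Their weights may lie in any compact subinterval of $(0,\infty)$, and their subproblems may be nonconvex. The known second-order guarantee requires much more.

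**Theorem 1** (Li, Zhu & Tang, 2019, Theorem 2, proximal case). *Let $f(x,y)$ be a $\mathcal C^2$ KL function with $\|\nabla_x^2f\|,\|\nabla_y^2f\|\le L_f$ everywhere. Use a constant weight $\beta>L_f$ and a random initialization. Then, almost surely, the iterates converge to a second-order stationary point if they are bounded.*

The same paper treats zero weights when $f$ is analytic and strongly bi-convex, with a full-rank cross Hessian at its strict saddles.

A threshold of this type is common in saddle avoidance for proximal methods, because it makes the subproblems strongly convex and the iteration single-valued. It appears for the proximal point method (Lee et al., 2016; 2019), for proximal block coordinate descent (Song et al., 2017), and for weakly convex problems (Davis & Drusvyatskiy, 2022). Li, Zhu, Tang & Wakin (2019) dispense with global smoothness by changing to a Bregman penalty, but keep a threshold given by a relative smoothness constant. Panageas et al. (2019) and Muşat & Boumal (2026) treat the one-block proximal point method with varying step sizes, including vanishing ones, which correspond to *growing* weights. The general theorem of Muşat and Boumal concerns single-valued maps whose linear approximations share an invariant splitting. Neither property is available in general for Algorithm 1.

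The threshold matters in applications. Matrix factorization has no finite $L_f$. Moreover, a large weight suppresses the long moves that are the reason for minimizing over a block in the first place.

> **Question:** How small can the proximal weights be if Algorithm 1 is to converge to second-order stationary points from almost every initialization?

To state the answer, write

$$\underline\beta_k=\min_i\beta_{k,i},\qquad h_k=\frac1{1+\max_i\beta_{k,i}}.$$

**Assumption 1.** *$f$ is $\mathcal C^2$ and has the KL property.*

**Assumption 2.** *One of the following holds.*

- **(A)** *$\inf_kh_k\underline\beta_k>0$ and $\sum_kh_k=\infty$.*
- **(B)** *The weights are bounded above, and $k^a\underline\beta_k\to\infty$ for every $a>0$. In addition, $f$ has the Łojasiewicz property and $\nabla^2f$ is Hölder continuous on every bounded set.*
- **(C)** *The weights are bounded above, and the diagonal blocks $\nabla_{ii}^2f$ are positive definite everywhere.*

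**Theorem 2** (Second-order convergence). *Under Assumptions 1 and 2, there is a set $S\subset\mathbb R^d$ of Hausdorff dimension at most $d-1$ such that every bounded exact run with $z_0\notin S$ converges to a second-order stationary point $z_\star$. If $\liminf_k\beta_{k,i}=0$, then $z_\star^i$ is also a global minimizer of $f$ over block $i$ when the other blocks are fixed at $z_\star$.*

In particular, the conclusion holds almost surely if $z_0$ has a density. Boundedness is automatic for coercive $f$.

Case (A) places no further condition on $f$. It includes every constant $\beta>0$, and so contains Theorem 1. It also includes all weights allowed by Attouch et al. (2010). Case (B) applies to every analytic $f$, for example with $\beta_{k,i}=1/\log(k+2)$. Case (C) allows positive weights that decay arbitrarily fast. Theorem 2 does not cover weights equal to zero, but (C) shows that arbitrarily small proximal terms make the analyticity and rank hypotheses of the zero-weight result unnecessary.

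The decay condition in (B) is optimal.

**Theorem 3** (Admissible schedules). *Let $\beta_{k,i}=\beta_k$, where $(\beta_k)$ is positive and monotone. The following are equivalent.*

1. *For every analytic $f$, every partition into blocks and almost every $z_0$, all bounded exact runs converge to second-order stationary points.*
2. *The same holds for every nonnegative polynomial on $\mathbb R^5\times\mathbb R^5$, with these two blocks.*
3. *$\sum_k1/\beta_k=\infty$, and $k^a\beta_k\to\infty$ for every $a>0$.*

Section 2 proves the main technical estimate. Section 3 proves Theorem 2, and Section 4 gives the counterexamples and proves Theorem 3.

## 2. Preliminary

**Definition 1.** A point $z$ with $\nabla f(z)=0$ is *stationary*. Its *index* is the number of negative eigenvalues of $\nabla^2f(z)$. It is *second-order stationary* if its index is zero, and a *strict saddle* otherwise.

**Definition 2.** The function $f$ has the *KL property* if, for each $\bar z$, there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$ with the following properties. We have $\varphi(0)=0$, the derivative $\varphi'$ is continuous and positive on $(0,\eta)$, and

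$$\varphi'(f(z)-f(\bar z))\,\|\nabla f(z)\|\ge1$$

for all $z$ near $\bar z$ with $0<f(z)-f(\bar z)<\eta$. It has the *Łojasiewicz property* if one can always take $\varphi(t)=ct^\nu$, with $c>0$ and $\nu\in(0,1]$ depending on $\bar z$.

Analytic functions have the Łojasiewicz property (Łojasiewicz, 1963).

Our convergence proof does not require global solutions of (2). Write $\xi_k=z_{k+1}-z_k$. The point $z_{k,i}$ takes its first $i$ blocks from $z_{k+1}$ and the others from $z_k$.

**Definition 3.** A sequence $(z_k)$ is a *run* if, for all $k$ and $i$,

$$\nabla_if(z_{k,i})+\beta_{k,i}\xi_k^i=0,\tag{3}$$

$$\nabla_{ii}^2f(z_{k,i})+\beta_{k,i}I\succeq0,\tag{4}$$

$$f(z_{k,i})+\tfrac12\beta_{k,i}\|\xi_k^i\|^2\le f(z_{k,i-1}).\tag{5}$$

Every exact run is a run. Apart from its last sentence, Theorem 2 will be proved for all runs.

The next lemma takes the place of the stable manifold theorem. It will be applied to the difference of two runs. Describing invariant cones by quadratic forms is a classical method (Lewowicz, 1980), and Jin et al. (2017) also compare two trajectories near a saddle. Identity (9) is the one behind the Ostrowski–Reich theorem for Gauss–Seidel iterations (Ostrowski, 1954). What we need in addition is an estimate that allows singular Hessians and whose error tolerance is polynomial in the weight.

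For an integer $m\ge1$, put

$$\Gamma=4m\sqrt{mp},\qquad\kappa=\frac1{16\Gamma\sqrt p}.\tag{6}$$

**Lemma 1** (Expansion in one sweep). *Let $H$ be symmetric, with $\|H\|\le m$ and no eigenvalue in $(-1/m,0)$. Let $\beta_1,\dots,\beta_p>0$ and $0<\mu\le1$. Set*

$$h=\frac1{1+\max_i\beta_i},\qquad\varepsilon=\kappa^2\mu^2,\qquad V(v)=-v^{\mathrm T}Hv-\varepsilon\|v\|^2.$$

*Given $v,v^+\in\mathbb R^d$, let $\Delta=v^+-v$, and let $v_{[i]}$ take its first $i$ blocks from $v^+$ and the others from $v$. Suppose that, for every $i$,*

$$\|(Hv_{[i]})^i+\beta_i\Delta^i\|\le\varepsilon\|v_{[i]}\|,\qquad H_{ii}+2\beta_iI\succeq(\mu/h-\varepsilon)I.\tag{7}$$

*If $V(v)>0$, then*

$$\|v\|\le\frac{\Gamma\|\Delta\|}{\kappa\mu h},\qquad V(v^+)\ge\Big(1+\frac{\mu h}{2\Gamma^2}\Big)V(v).$$

*Proof.* Let $q=-v^{\mathrm T}Hv$, so that $\kappa\mu\|v\|\le\sqrt q$. Every eigenvalue $\lambda$ of $H$ satisfies $\lambda^2\ge-\lambda/m$. Hence $\|Hv\|\ge\sqrt{q/m}$.

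On the other hand, $\|v_{[i]}-v\|\le\|\Delta\|$, so (7) gives

$$\|(Hv)^i\|\le(\beta_i+\varepsilon+m)\|\Delta\|+\varepsilon\|v\|\le\frac{2m}h\|\Delta\|+\kappa\sqrt q.$$

The norm $\|Hv\|$ is at most $\sqrt p$ times the right side. Since $\kappa\sqrt p\le1/(2\sqrt m)$, we obtain

$$\kappa\mu\|v\|\le\sqrt q\le\Gamma\|\Delta\|/h.\tag{8}$$

This proves the first claim.

The vectors $v_{[i]}$ and $v_{[i-1]}$ differ only in block $i$, so

$$v_{[i]}^{\mathrm T}Hv_{[i]}-v_{[i-1]}^{\mathrm T}Hv_{[i-1]}
=2\big\langle(Hv_{[i]})^i+\beta_i\Delta^i,\Delta^i\big\rangle-\big\langle(H_{ii}+2\beta_iI)\Delta^i,\Delta^i\big\rangle.\tag{9}$$

Sum over $i$ and apply (7). Using $\sum_i\|\Delta^i\|\le\sqrt p\|\Delta\|$ and $\|v^+\|^2-\|v\|^2\le2\|v\|\|\Delta\|+\|\Delta\|^2$, we get

$$V(v^+)-V(v)\ge\frac\mu h\|\Delta\|^2-4\sqrt p\,\varepsilon(\|v\|+\|\Delta\|)\|\Delta\|.$$

By (8), $\varepsilon\|v\|\le\kappa\Gamma(\mu/h)\|\Delta\|$. Also $\varepsilon\le\kappa\Gamma\mu/h$. By (6), the subtracted term is therefore at most $\frac\mu{2h}\|\Delta\|^2$. A second use of (8) gives

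$$V(v^+)-V(v)\ge\frac\mu{2h}\|\Delta\|^2\ge\frac{\mu h}{2\Gamma^2}\,q\ge\frac{\mu h}{2\Gamma^2}V(v).\qquad\square$$

## 3. Second-order Convergence of Proximal Alternating Minimization

Assumptions 1 and 2 hold throughout this section, and we fix one of the cases (A), (B), (C).

**Theorem 4** (Avoiding strict saddles). *For $1\le j\le d$, let $S_j$ be the set of points $z_0$ from which some run converges to a stationary point of index at least $j$. Then $S_j$ is contained in a countable union of Lipschitz images of subsets of $\mathbb R^{d-j}$. In particular, its Hausdorff dimension is at most $d-j$.*

The saddles may be degenerate and need not be isolated.

### 3.1. The Backward Mapping and First-order Convergence

A sweep of Algorithm 1 can be multivalued and discontinuous. Its reversal is always a $\mathcal C^1$ map. The explicit inverse of a proximal step was used by Lee et al. (2016) in the strongly convex regime, and the formula remains valid outside it.

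**Lemma 2.** *For each $K$ there is a $\mathcal C^1$ map $B_K:\mathbb R^d\to\mathbb R^d$ such that $z_0=B_K(z_K)$ for every run.*

*Proof.* Let $P_i$ be the orthogonal projection onto block $i$. By (3),

$$z_{k,i-1}=z_{k,i}+\beta_{k,i}^{-1}P_i\nabla f(z_{k,i}).$$

Compose these $pK$ maps. $\square$

To treat the three cases together, put $\mu_k=1$ in cases (A) and (C), and put $\mu_k=\min\{1,\underline\beta_0,\dots,\underline\beta_k\}$ in case (B). In every case $(\mu_k)$ is nonincreasing, and

$$\inf_k(k+1)^a\mu_k>0\ \text{ for all }a>0,\qquad\sum_k\mu_kh_k=\infty.\tag{10}$$

**Lemma 3.** *For every bounded run there is $c>0$ such that, for all $k$ and $i$,*

$$f(z_k)-f(z_{k+1})\ge\frac{c\mu_k}{h_k}\|\xi_k\|^2,\qquad c\|\nabla f(z_k)\|\le\frac{\|\xi_k\|}{h_k},\tag{11}$$

$$\nabla_{ii}^2f(z_{k,i})+2\beta_{k,i}I\succeq\frac{c\mu_k}{h_k}I.\tag{12}$$

*Proof.* Take a closed ball containing all the points $z_{k,i}$, and let $L$ bound $\|\nabla^2f\|$ on it. By (3), $\|\nabla_if(z_k)\|\le(\beta_{k,i}+L)\|\xi_k\|$. This gives the second inequality in (11).

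In cases (A) and (B), $\underline\beta_k$ is at least a constant times $\mu_k/h_k$. The other two inequalities then follow from (5) and (4).

In case (C), $1/h_k$ is bounded, and $\nabla_{ii}^2f\succeq c'I$ on the ball for some $c'>0$. This gives (12). Together with (3), it also gives $f(z_{k,i-1})-f(z_{k,i})\ge\frac{c'}2\|\xi_k^i\|^2$, which we sum over $i$. $\square$

The next proof follows the standard KL argument (Absil et al., 2005; Attouch et al., 2010; Bolte et al., 2014), with an extra step for vanishing weights.

**Proposition 1** (First-order convergence). *Every bounded run converges to a stationary point $z_\star$, and*

$$e_k:=\|z_k-z_\star\|+\|\xi_k\|/h_k\longrightarrow0.$$

*In case (B), $e_k=O(k^{-\gamma})$ for some $\gamma>0$ depending on the run.*

*Proof.* The values $f(z_k)$ decrease to a finite limit $f_\infty$. Put $F_k=f(z_k)-f_\infty$. If some $F_k$ is zero, then (11) shows that the run is eventually constant and stationary. So assume that all $F_k$ are positive. Below, $c>0$ may change from line to line.

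The set of accumulation points is compact, and $f=f_\infty$ on it. Cover it by finitely many KL neighborhoods and add the corresponding functions $\varphi$. This gives one $\varphi$ with $\varphi'(F_k)\|\nabla f(z_k)\|\ge1$ for all large $k$. Concavity and (11) then give

$$\varphi(F_k)-\varphi(F_{k+1})\ge\frac{F_k-F_{k+1}}{\|\nabla f(z_k)\|}\ge c\mu_k\|\xi_k\|.\tag{13}$$

In cases (A) and (C), it follows that $\sum_k\|\xi_k\|<\infty$.

In case (B), we may take $\varphi(t)$ to be a multiple of $t^\nu$, where $\nu$ is the smallest exponent in the finite cover. For large $k$ we have $\|\nabla f(z_k)\|\ge cF_k^{1-\nu}\ge cF_k$. Since $h_k$ is bounded below, (11) gives $F_k-F_{k+1}\ge c\mu_kF_k^2$. By (10),

$$1/F_{k+1}-1/F_k\ge c\mu_k\ge ck^{-1/2},$$

so $F_k=O(k^{-1/2})$. Now (13) and (10) yield

$$\sum_{l=k}^{2k-1}\|\xi_l\|=O(F_k^\nu/\mu_{2k})=O(k^{-\nu/4}).$$

Summing over dyadic intervals gives $\sum_{l\ge k}\|\xi_l\|=O(k^{-\nu/4})$, which proves the stated rate.

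Thus the run converges in all cases. By (11), $\sum_kh_k\|\nabla f(z_k)\|<\infty$. Since $\sum_kh_k=\infty$, the limit is stationary.

It remains to check that $\|\xi_k\|/h_k\to0$. This is clear for bounded weights. In case (A), it follows from (3), which gives $\|\xi_k^i\|/h_k\le\|\nabla_if(z_{k,i})\|/(h_k\underline\beta_k)$. $\square$

### 3.2. Proofs of Theorems 4 and 2

We divide the runs that converge to saddles into countably many classes. We then show that the iterates of each class at one fixed time lie on finitely many Lipschitz graphs.

**(1) Forming countably many classes.** Fix an integer $m\ge1$, take $\Gamma$ and $\kappa$ from (6), and put $\varepsilon_k=(\kappa\mu_k/m)^2$. Choose a nonincreasing sequence $\tau_k\in(0,1]$ such that

$$\|\nabla^2f(z)-\nabla^2f(z')\|\le\varepsilon_k\quad\text{whenever }\|z\|\le m\text{ and }\|z-z'\|\le\tau_k.\tag{14}$$

In cases (A) and (C), take $\tau_k$ constant, using uniform continuity. In case (B), take it to be a constant times a positive power of $\mu_k$, using Hölder continuity. Define

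$$\rho_k=\frac{\kappa\mu_k\tau_{k+1}}{8m\Gamma}\le\frac{\tau_{k+1}}8.$$

In cases (A) and (C), $\rho_k$ is constant. In case (B), $k^a\rho_k\to\infty$ for every $a>0$, by (10). Proposition 1 therefore shows that every bounded run satisfies $e_k\le\rho_k$ for all large $k$.

Let $K\ge0$ be an integer, and let $E$ be a $j$-dimensional subspace spanned by rational vectors. Let $\mathcal R(m,K,E)$ consist of the convergent runs with the following properties, where $z_\star$ is the limit and $H=\nabla^2f(z_\star)$:

- $\|z_\star\|\le m$, $\|H\|\le m$, and $H$ has no eigenvalue in $(-1/m,0)$;
- $v^{\mathrm T}Hv\le-\|v\|^2/m$ for all $v\in E$;
- (12) holds with $c=1/m$;
- $e_k\le\rho_k$ for all $k\ge K$.

Every run converging to a point of index at least $j$ belongs to one of these classes. Indeed, negative definiteness on a subspace is an open condition, so a suitable $E$ exists. We then choose $m$ large, and finally $K$ large.

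**(2) Comparing two runs of one class.** Let $(z_k)$ and $(z_k')$ belong to $\mathcal R(m,K,E)$. Their limits may differ. Let $z_\star$ and $H$ refer to the first run, and put

$$v_k=z_k'-z_k,\qquad V_k(v)=-v^{\mathrm T}Hv-\varepsilon_k\|v\|^2.$$

We claim that

$$\|v_K\|\le\tau_K/2\quad\Longrightarrow\quad V_K(v_K)\le0.\tag{15}$$

Suppose that $\|v_k\|\le\tau_k/2$ and $V_k(v_k)>0$ for some $k\ge K$. All the points $z_{k,i}$ and $z_{k,i}'$ lie within distance $2\rho_k+\tau_k/2\le\tau_k$ of $z_\star$. By (14), the Hessian is within $\varepsilon_k$ of $H$ on the segments joining them.

Subtracting the equations (3) for the two runs gives the first condition in (7), with $v=v_k$, $v^+=v_{k+1}$ and $\mu=\mu_k/m$. The second condition follows from (12) and (14). Moreover, $\Delta=\xi_k'-\xi_k$ satisfies $\|\Delta\|\le2h_k\rho_k$. Lemma 1 therefore gives

$$\|v_k\|\le\frac{2m\Gamma\rho_k}{\kappa\mu_k}=\frac{\tau_{k+1}}4,\qquad\text{and hence}\qquad\|v_{k+1}\|\le\frac{\tau_{k+1}}4+2\rho_k\le\frac{\tau_{k+1}}2.$$

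Since $\varepsilon_{k+1}\le\varepsilon_k$, it also gives

$$V_{k+1}(v_{k+1})\ge V_k(v_{k+1})\ge\Big(1+\frac{\mu_kh_k}{2m\Gamma^2}\Big)V_k(v_k).$$

If (15) failed, these estimates would hold for all $k\ge K$ by induction. Then $V_k(v_k)\to\infty$ by (10). This contradicts $V_k(v_k)\le m\|v_k\|^2\le m$, and proves (15).

**(3) Obtaining Lipschitz graphs.** Let $Z$ be the set of $K$-th iterates of runs in the class. It is bounded, so we can divide it into finitely many pieces of diameter at most $\tau_K/2$.

Write the difference of two points in one piece as $a+b$, with $a\in E$ and $b\perp E$. By (15) and $\varepsilon_K\le1/(2m)$,

$$\frac{\|a\|^2}m-2m\|a\|\|b\|-m\|b\|^2\le\frac{\|a\|^2+\|b\|^2}{2m}.$$

This implies $\|a\|\le5m^2\|b\|$. Each piece is therefore a Lipschitz graph over a subset of $E^\perp$, which has dimension $d-j$.

By Lemma 2, the initial points of the class lie in $B_K(Z)$, and $B_K$ is Lipschitz on bounded sets. Taking the union over all classes proves Theorem 4. $\square$

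*Proof of Theorem 2.* Take $S=S_1$ and combine Proposition 1 with Theorem 4. For the last assertion, fix any value $u$ of block $i$. An exact run satisfies

$$f(z_{k,i})\le f(z_{k+1}^1,\dots,z_{k+1}^{i-1},u,z_k^{i+1},\dots,z_k^p)+\tfrac12\beta_{k,i}\|u-z_k^i\|^2.$$

Pass to the limit along a subsequence on which $\beta_{k,i}\to0$. $\square$

### 3.3. Stylized Applications of Algorithm 1

**Example 1** (Matrix sensing and completion). For a linear map $\mathcal A$ and $\lambda>0$, consider

$$f(X,Y)=\|\mathcal A(XY^{\mathrm T})-b\|^2+\tfrac\lambda2(\|X\|_F^2+\|Y\|_F^2).$$

Proposition 4 of Li, Zhu & Tang (2019) restricts the initialization to a sublevel set and requires a weight above a bound that grows with the level. Since $f$ is a coercive polynomial with positive definite diagonal Hessian blocks, case (C) applies. A Gaussian initialization thus gives second-order convergence almost surely for every bounded positive schedule, including $\beta_k=2^{-k}$. The same argument covers ridge-regularized CP tensor decomposition of any order.

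**Example 2** (Robust matrix completion). For observed entries $M_{ab}$, $(a,b)\in\Omega$, consider

$$f(X,Y)=\sum_{(a,b)\in\Omega}\log\big(1+((XY^{\mathrm T})_{ab}-M_{ab})^2\big)+\tfrac\lambda2(\|X\|_F^2+\|Y\|_F^2).$$

This function is analytic and coercive, but in general it is neither bi-convex nor globally bi-smooth. Take $\beta_k=1/\log(k+2)$. By case (B), exact runs from almost every initialization converge to a second-order stationary point at which each factor is globally optimal given the other.

## 4. Failure under Polynomially Decaying Weights

In this section there are two blocks of dimension five, and zero weights are allowed. Auxiliary notation is independent of Sections 2 and 3.

**Theorem 5** (Attraction to strict saddles). *Let $a>0$. In each of the following cases, there are a nonnegative polynomial $f$ on $\mathbb R^5\times\mathbb R^5$ and a nonempty open set of initial points from which exact runs exist and are all bounded.*

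1. *Suppose that $0\le\beta_{k,i}=O(k^{-a})$. Then every accumulation point of each of these runs is a strict saddle with $\lambda_{\min}(\nabla^2f)\le-1/20$.*
2. *Suppose that $\beta_{k,1}=\beta_{k,2}=\beta_k$ is nonincreasing, and that $\beta_k\le k^{-a}$ for infinitely many $k$. Then none of these runs converges.*

Nonconvergent coordinate descent goes back to Powell (1973), and spiraling descent for smooth nonanalytic functions is discussed by Absil et al. (2005). Our polynomial produces a spiral by letting the curvature in one planar variable vanish more slowly than the weights. That variable rotates forever. Along its circle, each of two further directions is alternately unstable and stable. At every point at least one is unstable, yet both contract on average. For a linear example of contraction by individually unstable maps, see Muşat & Boumal (2026, Remark 2.7).

### 4.1. The Objective and Its Update

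Fix an even integer $N\ge4$ with $N>3/a$, and let

$$C=1000N,\qquad\sigma=(10^5C)^{-2},\qquad\chi\in\{0,1\}.$$

Write the two blocks as $x=(r,w,u)$ and $y=(s,\zeta,v)$, both in $\mathbb R\times\mathbb C\times\mathbb R^2\cong\mathbb R^5$. Put

$$\alpha=r+s-\mathrm iC(r-s),\qquad c=c_1+\mathrm ic_2=\tfrac\chi2(w+\zeta),$$

and define

$$\begin{aligned}g(x,y)={}&\tfrac12(r-s)^2+\frac{r^{N+2}+s^{N+2}}{N+2}+\frac\sigma2|\alpha\zeta-\bar\alpha w|^2\\&+\tfrac12\|u\|^2+\tfrac12\|v\|^2+\tfrac12\sum_{j=1}^2(1-c_ju_jv_j)^2.\end{aligned}\tag{16}$$

This is a nonnegative real polynomial with $g(x,y)=g(y,x)$. We will take $f=\Lambda g$ for some $\Lambda\ge1$. By symmetry, the exact runs have the form $z_k=(x_{2k-1},x_{2k})$, where

$$x_{n+1}\in\arg\min_y\ g(x_n,y)+\frac{b_n}2\|y-x_{n-1}\|^2\qquad(n\ge0),\tag{17}$$

with $b_{2k}=\beta_{k,1}/\Lambda$ and $b_{2k+1}=\beta_{k,2}/\Lambda$.

Write $x_n=(r_n,w_n,u_n)$ and $\delta_n=r_n^N$. Constants in the $O(\cdot)$ estimates below depend only on $N$. We fix $\bar r>0$ sufficiently small in terms of $N$ alone.

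**Lemma 4.** *Suppose that $0\le b_n\le\sigma$ and*

$$\begin{gathered}0<r_n\le\bar r,\qquad|r_n-r_{n-1}|\le2r_n\delta_n,\qquad1\le|w_n|\le2,\\|w_n-w_{n-1}|\le8C\delta_n,\qquad\|u_n\|,\|u_{n-1}\|\le\delta_n^2.\end{gathered}\tag{18}$$

*Then (17) has a solution, and every solution has the following properties.*

1. *$0<r_{n+1}<r_n$ and $1\le1/\delta_{n+1}-1/\delta_n\le2N$.*
2. *$|r_{n+1}-r_n|\le2r_{n+1}\delta_{n+1}$ and $|w_{n+1}-w_n|\le8C\delta_{n+1}$.*
3. *$|w_{n+1}|^2=(1-t)|w_n|^2+t|w_{n-1}|^2+O(\delta_n^2)$ for some $t\in[0,1]$.*
4. *$|u_{n+1,j}|\le|c_{n,j}||u_{n,j}|+\sigma|u_{n-1,j}|$ for $j=1,2$, where $c_{n,1}+\mathrm ic_{n,2}=\chi(w_n+w_{n+1})/2$.*
5. *If $b_n\le r_n^3$, then the principal argument satisfies $|\arg(w_{n+1}/w_n)-C\delta_n|\le0.002\,C\delta_n$.*

*Proof.* Drop the index $n$ from $r_n,w_n,u_n,\delta_n,b_n$, and note that $\delta\le r^4$.

*Locating all global minimizers.* For every real $s$ we have $|\alpha|^2\ge2r^2$. We may therefore define

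$$\rho=\bar\alpha/\alpha,\qquad e=\zeta-\rho w,\qquad\phi(s)=\tfrac12(s-r)^2+\frac{s^{N+2}}{N+2}.$$

Up to an additive constant, the objective in (17) is

$$G(y)=\phi(s)+\frac\sigma2|\alpha|^2|e|^2+T+\frac b2\|y-x_{n-1}\|^2,$$

where

$$T=\tfrac12\|v\|^2+\sum_j\big(\tfrac12c_j^2u_j^2v_j^2-c_ju_jv_j\big).$$

The function $\phi$ is $1$-strongly convex. Its minimizer $\hat s$ solves $\hat s+\hat s^{N+1}=r$, so $0<r-\hat s\le r\delta$ and $r-\hat s=r\delta(1+O(\delta))$.

Since $|\rho|=1$, we have $|c|\le2+|e|/2$. Hence

$$T\ge\tfrac14\|v\|^2-|c|^2\|u\|^2\ge\tfrac14\|v\|^2-(8+|e|^2/2)\delta^4.$$

Using $\delta^4\le\sigma r^2$, we obtain for every $y$

$$G(y)\ge\phi(\hat s)+\tfrac12(s-\hat s)^2+\tfrac12\sigma r^2|e|^2+\tfrac14\|v\|^2-8\delta^4.\tag{19}$$

In particular, $G$ is coercive and has a minimizer.

Whenever $|s-r|\le\frac32r\delta$, we have

$$|\alpha|^2\le5r^2,\qquad|\rho-1|=\frac{2C|r-s|}{|\alpha|}\le2C\delta,\qquad|w_{n-1}-\rho w|\le12C\delta.\tag{20}$$

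Thus $G(\hat s,w_{n-1},0)\le\phi(\hat s)+(360C^2+5)\sigma r^2\delta^2$. Compare this with (19), using $8\delta^4\le\sigma r^2\delta^2$. Every minimizer $(s,\zeta,v)$ satisfies

$$(s-\hat s)^2+\sigma r^2|e|^2\le(28C)^2\sigma r^2\delta^2.$$

It follows that $|e|\le28C\delta$ and $|c|\le3$. Since $28C\sqrt\sigma<3\cdot10^{-4}$, it also follows that

$$s=r\big(1-(1+\eta)\delta\big)\quad\text{with }|\eta|\le10^{-3}.\tag{21}$$

Therefore $s^{-N}-r^{-N}=N(1+\eta)+O(\delta)$. This proves claim 1 and the first part of claim 2. It also shows that (20) holds at the minimizer.

*Using the optimality conditions.* Stationarity in $v_j$ reads

$$(1+b+c_j^2u_j^2)v_j=c_ju_j+bu_{n-1,j}.$$

This proves claim 4 and gives $\|v\|\le4\delta^2$.

Consequently $\nabla_\zeta T=O(\delta^4)$, and stationarity in $\zeta$ reads

$$\sigma|\alpha|^2(\zeta-\rho w)+b(\zeta-w_{n-1})=O(\delta^4).$$

Dividing by $\sigma|\alpha|^2+b\ge2\sigma r^2$ gives

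$$\zeta=(1-t)\rho w+tw_{n-1}+O(\delta^3),\qquad t=\frac b{\sigma|\alpha|^2+b}.\tag{22}$$

Since $b\le\sigma$, we have $1-t\ge r^2$. By (18), (20) and $\delta\le r^4$,

$$|\zeta-w|\le4C\delta(1-t)+8C\delta t+O(\delta^3)\le8C\delta-4Cr^2\delta+O(\delta^3)\le8C(\delta-2N\delta^2).$$

Claim 1 gives $\delta-2N\delta^2\le\delta_{n+1}$, which completes claim 2.

Claim 3 follows from (20), (22) and the identity

$$|(1-t)\rho w+tw_{n-1}|^2=(1-t)|w|^2+t|w_{n-1}|^2-t(1-t)|\rho w-w_{n-1}|^2.$$

Finally, if $b\le r^3$, then $t=O(r)$. By (20) and (22), $\zeta/w=\rho+O(r\delta)$. By (21),

$$\arg\rho=2\arctan\frac{C(r-s)}{r+s}=C\delta(1+\eta)+O(\delta^2).$$

This proves claim 5. $\square$

### 4.2. Proof of Theorem 5

**(1) Choosing the parameters and the initial set.** Put $R=(2/\bar r)^N$. Take $\chi=1$ in case 1 and $\chi=0$ in case 2. Choose $\Lambda\ge1$ so large that $b_n\le\sigma$ for all $n$. In case 1, also require

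$$b_n\le(R+2Nn)^{-3/N}\quad\text{for all }n\ge0,\tag{23}$$

which is possible because $3/N<a$. Choose $\omega>0$ such that

$$4\omega\exp(R-l/50)\le\big(R+2N(l+1)\big)^{-2}\quad\text{for all }l\ge0.\tag{24}$$

Consider the initial points $z_0=(x_{-1},x_0)$ satisfying

$$\begin{gathered}\bar r/2<r_0<\bar r,\qquad|r_0-r_{-1}|<r_0\delta_0,\\|w_0-\tfrac32|,\ |w_{-1}-\tfrac32|<\delta_0,\qquad\|u_0\|,\|u_{-1}\|<\omega.\end{gathered}$$

They form a nonempty open set, and (18) holds for $n=0$.

**(2) Showing that (18) persists.** Suppose that (18) holds at times $0,\dots,n$. By Lemma 4(1),

$$1/\delta_0+l\le1/\delta_l\le R+2Nl\qquad(0\le l\le n+1).\tag{25}$$

Thus $\sum_{l\le n}\delta_l^2=O(\delta_0)$, uniformly in $n$. By Lemma 4(3), the largest deviation so far of $|w_l|^2$ from $9/4$ grows by at most $O(\delta_l^2)$ at step $l$. Hence

$$|w_l|=\tfrac32+O(\delta_0)\in[1.49,1.51]\qquad(l\le n+1).\tag{26}$$

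In view of Lemma 4(1) and (2), only the bounds on $u_n$ and $u_{n+1}$ remain to be checked.

Fix $j\in\{1,2\}$ and put $U_l=|u_{l,j}|+\sqrt\sigma\,|u_{l-1,j}|$. Lemma 4(4) gives

$$U_{l+1}\le(|c_{l,j}|+\sqrt\sigma)U_l\le\exp(|c_{l,j}|+\sqrt\sigma-1)\,U_l.\tag{27}$$

We claim that

$$\sum_{l=0}^{M-1}(|c_{l,j}|+\sqrt\sigma-1)\le R-M/50\qquad(1\le M\le n+1).\tag{28}$$

Choose arguments $\theta_l$ of $w_l$ such that $\theta_{l+1}-\theta_l=\arg(w_{l+1}/w_l)$. If $\chi=0$, then $c_{l,j}=0$ and (28) is immediate.

If $\chi=1$, then (23) and (25) give $b_l\le r_l^3$, so Lemma 4(5) applies at every step. Let $\psi(\theta)=|\cos\theta|$ if $j=1$, and $\psi(\theta)=|\sin\theta|$ if $j=2$. By (26) and Lemma 4(2),

$$|c_{l,j}|+\sqrt\sigma\le\tfrac32\psi(\theta_l)+0.01.$$

Put $\Psi(\theta)=\int_0^\theta(\psi-2/\pi)$. Its derivative is $1$-Lipschitz and bounded by $1$ in absolute value. It vanishes at the multiples of $\pi/2$, so $|\Psi|\le1$. Taylor's formula and Lemma 4(5) give

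$$\psi(\theta_l)-\frac2\pi\le\frac{\Psi(\theta_{l+1})-\Psi(\theta_l)}{C\delta_l}+0.003.$$

Since $1/\delta_l$ increases, summation by parts and (25) yield

$$\sum_{l=0}^{M-1}\frac{\Psi(\theta_{l+1})-\Psi(\theta_l)}{C\delta_l}\le\frac2{C\delta_{M-1}}\le\frac{2R}C+0.004M.$$

Now (28) follows from $3R/C\le R$ and $\frac32(\frac2\pi+0.007)+0.01<0.98$.

We have $U_0\le2\omega$. Applying (27) and (28) to both values of $j$ gives

$$\|u_l\|\le4\omega\exp(R-l/50)\qquad(0\le l\le n+1).\tag{29}$$

By (24) and (25), $\|u_n\|,\|u_{n+1}\|\le\delta_{n+1}^2$. This completes the induction. Every exact run from the initial set therefore continues forever, is bounded, and satisfies (25), (26) and (29) at all times.

**(3) Identifying the accumulation points in case 1.** We have $r_n\to0$, $u_n\to0$ and $w_{n+1}-w_n\to0$. Every accumulation point thus satisfies

$$r=s=0,\qquad u=v=0,\qquad\zeta=w,\qquad|w|\ge1.49.$$

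Each term of (16) has zero gradient there, so the point is stationary. The principal submatrix of $\nabla^2f$ in the variables $(u_j,v_j)$ is

$$\Lambda\begin{bmatrix}1&-c_j\\-c_j&1\end{bmatrix},\qquad c_1+\mathrm ic_2=w.$$

For at least one $j$ we have $|c_j|\ge1.49/\sqrt2>1.05$. Hence $\lambda_{\min}(\nabla^2f)\le-1/20$.

**(4) Showing nonconvergence in case 2.** Take a large $k$ with $\beta_k\le k^{-a}$. For $2k\le n<4k$, monotonicity, the inequality $3/N<a$ and (25) give

$$b_n\le k^{-a}\le(R+8Nk)^{-3/N}\le r_n^3.$$

By Lemma 4(5),

$$\theta_{4k}-\theta_{2k}\ge\frac{0.99\,C\cdot2k}{R+8Nk}\ge200.$$

This holds for infinitely many $k$. If the run converged, then $w_n$ would have a nonzero limit by (26) and Lemma 4(2), and $\theta_n$ would converge. This is a contradiction. $\square$

### 4.3. Proof of Theorem 3

Suppose that statement 3 holds. If $(\beta_k)$ is nonincreasing, then case (B) applies to every analytic $f$. If it is nondecreasing, then $h_k\beta_k\ge\beta_0/(1+\beta_0)$. This also gives $\sum_kh_k=\infty$, so case (A) applies. In either situation, Theorem 2 gives statement 1.

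Statement 1 clearly implies statement 2.

Finally, suppose that statement 3 fails. If $\sum_k1/\beta_k<\infty$, take $f(z)=\|z\|^2/2$. Then

$$z_k=z_0\prod_{l<k}(1+1/\beta_l)^{-1},$$

which converges to a nonstationary point whenever $z_0\ne0$.

Otherwise, $k^a\beta_k$ does not tend to infinity for some $a>0$. Then $\beta_k\le k^{-a/2}$ for infinitely many $k$, and the monotone sequence $(\beta_k)$ must be nonincreasing. Theorem 5(2) gives a nonnegative polynomial and an open set of initial points whose exact runs are bounded and do not converge. In both situations, statement 2 fails. $\square$

## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

Attouch, H., Bolte, J., Redont, P., and Soubeyran, A. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality. *Mathematics of Operations Research*, 35(2):438–457, 2010.

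Bolte, J., Sabach, S., and Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146:459–494, 2014.

Davis, D. and Drusvyatskiy, D. Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, 22:561–606, 2022.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. How to escape saddle points efficiently. In *International Conference on Machine Learning*, 2017.

Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. Gradient descent only converges to minimizers. In *Conference on Learning Theory*, pp. 1246–1257, 2016.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

Lewowicz, J. Lyapunov functions and topological stability. *Journal of Differential Equations*, 38:192–209, 1980.

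Li, Q., Zhu, Z., and Tang, G. Alternating minimizations converge to second-order optimal solutions. In *International Conference on Machine Learning*, PMLR 97, 2019.

Li, Q., Zhu, Z., Tang, G., and Wakin, M. B. Provable Bregman-divergence based methods for nonconvex and non-Lipschitz problems. arXiv:1904.09712, 2019.

Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pp. 87–89. CNRS, 1963.

Muşat, A.-A. and Boumal, N. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

Ostrowski, A. M. On the linear iteration procedures for symmetric matrices. *Rendiconti di Matematica e delle sue Applicazioni*, 14:140–163, 1954.

Panageas, I., Piliouras, G., and Wang, X. First-order methods almost always avoid saddle points: The case of vanishing step-sizes. arXiv:1906.07772, 2019.

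Powell, M. J. D. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.

Song, E., Shen, Z., and Shi, Q. Block coordinate descent only converge to minimizers. arXiv:1710.09047, 2017.
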